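\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\begin{document}
\title{\textbf{A Note on the Range of Validity and the Accuracy of the Bootstrap for M-estimates from an Unstable AR(2) Process}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $m$ out of $n$ bootstrap with mean-centred residuals has been stated to be valid, whenever $m=o(n)$, for M-estimates in a heavy-tailed AR(2) process with a double unit root. We show that this is false and determine how far the procedure can go, for a bounded, smooth, monotone score. Let the innovations have infinite variance and be attracted to a strictly $\alpha$-stable law with norming constants $a_n$. Then the procedure is valid if and only if $m=o(n^2/a_n^2)$, so no $m\le n$ works for $\alpha<1$ or for Cauchy errors. For $\alpha<2$, other centrings restore the range $m=o(n)$ and none enlarges it. For symmetric innovations with tail $c_0x^{-\alpha}+O(x^{-2})$, $1<\alpha<2$, centring at $c$ leaves a Kolmogorov error of order at least $m^{1/2-1/\alpha}+(m/n)^{1/2}+\min(1,mc^2)$. In this case no nonrandom resample size and no centring gives a rate better than $n^{-(2-\alpha)/4}$, and with mean centring the exponent is at most $5-2\sqrt6\approx0.101$.
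\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_n$ be observed from the autoregression
\begin{align}\label{model}
X_t=\phi_1X_{t-1}+\phi_2X_{t-2}+\epsilon_t,\qquad X_0=X_{-1}=0,
\end{align}
with $(\phi_1,\phi_2)=(2,-1)$, so that $1$ is a double root. The innovations are i.i.d.\ with infinite variance, and $a_n^{-1}\sum_{t\le n}\epsilon_t$ converges to a strictly stable law of index $0<\alpha\le2$. Given a convex loss $\rho$ with score $\psi=\rho'$, the M-estimate $(\hat\phi_1,\hat\phi_2)$ is a minimizer of $\sum_{t\le n}\rho(X_t-\beta_1X_{t-1}-\beta_2X_{t-2})$. Its normalized error is
\begin{align}\label{root}
U_n=\Big(n^{1/2}a_n(\hat\phi_1-\phi_1),\ n^{3/2}a_n(\hat\phi_1+\hat\phi_2-\phi_1-\phi_2)\Big)^T .
\end{align}

Limit laws for M-estimates under infinite variance are due to Knight (1989) for the random walk, to Davis, Knight, and Liu (1992) for stationary autoregressions, and to Sohrabi and Zarepour (2015) for unstable ones. These laws are hard to use, which makes resampling attractive. The full-size bootstrap fails for heavy-tailed sums and point processes (Athreya 1987; Zarepour and Knight 1999), and the usual remedy is a resample of size $m=o(n)$. Davis and Wu (1997) justify this for regressions and stationary autoregressions, and Moreno and Romo (2012) bootstrap M-estimates in a random walk. Sohrabi and Zarepour (2016) state that every $m=o(n)$ is valid for \eqref{root} when the residuals are centred at their mean. The same statement for AR($p$) processes appears in Section 5 of Sohrabi and Zarepour (2015).

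We ask how large $m$ may be and how small the bootstrap error can be made. Throughout, $\psi$ is bounded and smooth, and $m=m_n\le n$ is nonrandom and tends to infinity.

Theorem \ref{T1} answers the first question. Mean centring is valid exactly when $m=o(n^2/a_n^2)$, which is always a smaller range than $m=o(n)$. Thus $\psi=\tanh$ with any symmetric stable law of index $\alpha<2$ is a counterexample to the statements above. The step that fails is the identity $\E^*\psi(e_1^*)=0$ in Lemma 1(ii) of Sohrabi and Zarepour (2016). For $\alpha<2$, subtracting an arbitrary statistic $c_n$ from the residuals is valid exactly when $m=o(n)$ and $m^{1/2}c_n\to0$ in probability.

Theorem \ref{T2} concerns the second question, for symmetric stable, Student and similar innovations with $1<\alpha<2$. It bounds the Kolmogorov error from below for all centrings at once, so it also applies after the procedure has been repaired. Optimizing over $m$ gives the following limits.
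\begin{center}
\begin{tabular}{lll}
\hline
Centring & Order of the error is at least & Balancing $m$\\ \hline
residual mean & $n^{-2(\alpha-1)(2-\alpha)/\{\alpha(\alpha+2)\}}$ & $n^{4(\alpha-1)/(\alpha+2)}$\\
any statistic & $n^{-(2-\alpha)/4}$ & $n^{\alpha/2}$\\ \hline
\end{tabular}
\end{center}
Both rates are attained for a class of smooth test functions. We do not prove a matching upper bound in Kolmogorov distance.

That a resampled score should have mean zero is known from robust regression (Shorack 1982; Lahiri 1992), and the sufficiency half of Theorem \ref{T1} follows the standard arguments of the papers above. A stochastic error of order $(m/n)^{1/2}$ is familiar from Bickel, G\"otze, and van Zwet (1997). The closest precedent for Theorem \ref{T2} is Hall and Jing (1998), who show that small resamples approximate the law of a heavy-tailed mean poorly. Here the main task is to isolate a term of order $m^{1/2}/a_m$, caused by the dependence between the regressors and the score. This term is present even for exactly stable innovations.

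Section 2 gives first- and second-order results for triangular arrays. Section 3 finds the range of validity of the bootstrap, and Section 4 proves the lower bound on its error.

\section{Asymptotic Theory for M-Estimates in Triangular Arrays}
The first two assumptions are in force throughout. The third is used only for rates.

\begin{assumption}(A1)
The $\epsilon_t$ are i.i.d.\ with law $F$ and infinite variance, and $a_n^{-1}\sum_{t\le n}\epsilon_t$ converges to a nondegenerate strictly stable law of index $\alpha\in(0,2]$.
\end{assumption}
\begin{assumption}(A2)
The loss $\rho$ is convex, $\psi=\rho'$ is bounded, $\psi'$ is Lipschitz, $\E\psi(\epsilon_1)=0$ and $\gamma=\E\psi'(\epsilon_1)>0$.
\end{assumption}
\begin{assumption}(A3)
The law $F$ is symmetric, $1<\alpha<2$, $a_n=n^{1/\alpha}$, and $P(|\epsilon_1|>x)=c_0x^{-\alpha}+O(x^{-2})$ as $x\to\infty$, with $c_0>0$.
\end{assumption}

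By A1, $a_n$ is regularly varying with index $1/\alpha$, and
$$\delta_n=n^{1/2}/a_n\to0 .$$
Let $S$ be the limiting stable L\'evy process and $\nu$ its L\'evy measure. Put $\sigma^2=\E\psi^2(\epsilon_1)>0$ and $\tau=\sigma/\gamma$. By A2, $\psi'$ is bounded. The function $b\mapsto\E\psi(\epsilon_1-b)$ is monotone with derivative $-\gamma$ at $0$, so $0$ is its only zero in $[-\infty,\infty]$. The letter $C$ denotes constants that may change from line to line.

We work in $L^2[0,1]$, with norm $\|\cdot\|$, and write $Jy(r)=\int_0^ry$. If $y\ne0$, the pair $Z=(y,Jy)$ is linearly independent. We regard it as a map from $\mathbb R^2$ to $L^2$, with Gram matrix $\Gamma=\Gamma(y)$, and put $\zeta(y)=\int_0^1Z^T$. The Gram--Schmidt procedure gives orthonormal functions $f_j=q_j(J)y$, where
$$q_1=\|y\|^{-1},\qquad q_2(J)=s\,(J-d),\qquad d=\frac{\langle Jy,y\rangle}{\|y\|^2},\qquad s=s(y)=\frac1{\|(J-d)y\|}.$$
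Let $w=sf_2=Z\Gamma^{-1}(0,1)^T$. Since $\|J\|\le1$, we have $|d|\le1$ and
\begin{align}\label{sfacts}
\|w\|^2=s^2=(\Gamma^{-1})_{22},\qquad s\ge\|y\|^{-1},\qquad\|\Gamma^{-1}\|\le3s^2 .
\end{align}
The same holds with any contraction in place of $J$. We set $s=\infty$ for a dependent pair.

Perturb $Z$ to $Z+zK$, with $\|K\|\le C$ and $z$ complex, extending the inner product bilinearly. The map $Z\Gamma^{-1/2}$ is an isometry and $\|K\Gamma^{-1/2}\|\le Cs$. By the Neumann series, the perturbed quantities are analytic in $z$ and
\begin{align}\label{analytic}
\|\Gamma(z)^{-1}\|\le Cs^2,\qquad\|w(z)\|\le Cs\qquad\text{for }|z|\le1/(Cs).
\end{align}

If $\alpha<2$ and $\Psi$ is bounded and continuous on $L^2$ with $|\Psi(y)|\le C\|y\|^2$, then
\begin{align}\label{onejump}
\lim_{\lambda\to\infty}\lambda^\alpha\E\Psi(S/\lambda)=\int_0^1\!\!\int\Psi(x1_{(r,1]})\,\nu(dx)\,dr .
\end{align}
Indeed, $S/\lambda$ has the law of $S(\lambda^{-\alpha}\cdot)$. It has one jump of size exceeding $\varepsilon$ with probability asymptotic to $\lambda^{-\alpha}\nu(|x|>\varepsilon)$, and several with probability $O(\lambda^{-2\alpha})$. The rest of the process is independent of these jumps, with mean square norm at most $C\varepsilon^{2-\alpha}\lambda^{-\alpha}+O(\lambda^{-2\alpha})$. Let $\lambda\to\infty$ and then $\varepsilon\to0$.

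Now consider rows of length $N\to\infty$. In each row, $\xi_1,\dots,\xi_N$ are i.i.d.\ and $x_t=\xi_t-b_N$ for a constant $b_N$. A series $\tilde X_t$ is generated by \eqref{model} with errors $x_t$ and coefficients $(\phi_{1N},\phi_{2N})$. Let $\tilde U_N$ be the analogue of \eqref{root}, centred at these coefficients, and let $\tilde V_N$ be its second coordinate. We call the array \emph{admissible with limit $L$} if the following hold.
\begin{enumerate}[(a)]
\item The law of $\xi_1$ tends weakly to $F$, and $\E\psi(\xi_1)=0$.
\item $\theta=\big(N(\phi_{1N}-2),\,N^2(\phi_{1N}+\phi_{2N}-1)\big)\to0$.
\item $a_N^{-1}\sum_t\xi_t\overset d\to L(1)$, where $L$ is a L\'evy process with a Gaussian part or an infinite L\'evy measure.
\end{enumerate}
By (c), $\int_0^1L=\int_0^1(1-r)\,dL(r)$ has no atoms (Sato 1999, Theorem 27.4).

We identify $y\in\mathbb R^N$ with the function equal to $y_t$ on $((t-1)/N,t/N]$, and set $(J_Ny)_t=N^{-1}\sum_{j<t}y_j$. Define
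$$z_t=x_t/a_N,\qquad Y^0=\sum_tz_t1_{(t/N,1]},\qquad Y_t=(\tilde X_{t-1}-\tilde X_{t-2})/a_N,\qquad Z=(Y,J_NY).$$
Summing the recursion gives
\begin{align}\label{DN}
Y=D_NY^0,\qquad D_N=(I-\theta_1J_N-\theta_2J_N^2)^{-1}=I+O(|\theta|),
\end{align}
in both the $L^2$ and the uniform operator norms. The vector $\tilde U_N$ minimizes
$$A_N(u)=\sum_t\{\rho(x_t-N^{-1/2}Z_tu)-\rho(x_t)\}.$$
Let $\mu_N$ and $\sigma_N^2$ be the mean and variance of $\psi(x_1)$, and let $\gamma_N=\E\psi'(x_1)$. When $b_N\to0$ we have $\mu_N=-\gamma b_N(1+o(1))$, and we write
$$\eta_t=\frac{\psi(x_t)-\mu_N}{\sigma_N},\qquad M(y)=N^{-1/2}\sum_ty_t\eta_t,\qquad\tau_N=\frac{\sigma_N}{\gamma_N},\qquad\kappa_N=-\frac{N^{1/2}\mu_N}{\gamma_N}.$$

\begin{lemma}\label{L1}
Let the array be admissible with limit $L$.
\begin{enumerate}[(i)]
\item If $N^{1/2}b_N\to\kappa\in\mathbb R$, then $\tilde U_N$ converges in law. Given $L$, the limit is normal with mean $-\kappa\Gamma(L)^{-1}\zeta(L)$ and covariance $\tau^2\Gamma(L)^{-1}$.
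\item If $N^{1/2}|b_N|\to\infty$, then $|\tilde U_N|\to\infty$ in probability.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} (i) Since $Nb_N/a_N\to0$, we have $\sum_tz_t\overset d\to L(1)$. In particular $N\E|e^{iuz_1}-1|^2=O(1)$ for fixed $u$. Splitting at $|x_1|=K$ and using the Cauchy--Schwarz inequality gives
$$N\,\E\big|(e^{iuz_1}-1)(e^{iv\eta_1/\sqrt N}-1)\big|\le CK\delta_N+CP(|x_1|>K)^{1/2}.$$
The left side therefore tends to $0$, and the joint characteristic function of $\sum z_t$ and $N^{-1/2}\sum\eta_t$ factorizes in the limit. By Skorohod's theorem (Kallenberg 2002, Theorem 16.14), the partial sum processes converge to $(L,W)$, where $W$ is a Brownian motion independent of $L$. By \eqref{DN} and Theorem 2.2 of Kurtz and Protter (1991), $M(Z)$ converges jointly with them to $\int(L,JL)\,dW$.

Since $Z_t$ is predictable and $\max_t|Z_t|=O_P(1)$, we also have $N^{-1}\sum Z_t^TZ_t\{\psi'(x_t)-\gamma_N\}=o_P(1)$. Taylor's formula now shows that the finite-dimensional laws of $A_N$ converge to those of
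$$-\sigma\int_0^1(L,JL)u\,dW+\gamma\kappa\,u^T\zeta(L)+\tfrac12\gamma\,u^T\Gamma(L)u .$$
The limit has a unique minimizer, and convexity gives convergence of the minimizers (Davis et al.\ 1992, Lemma 2.2).

(ii) Put $\varrho_N=1+N|b_N|/a_N$. Along subsequences, $b_N\to b\in[-\infty,\infty]$ and $Y/\varrho_N$ converges in law to $c_1L(r)+c_2r$ with $c_1+|c_2|=1$. The integral of this limit is almost surely nonzero. Also $|\mu_N|\ge\min(1,|b_N|)/C$, so $N^{1/2}|\mu_N|\to\infty$. With $v_t=N^{-1/2}Z_t\tilde U_N$,
$$\sum_tY_t\psi(x_t-v_t)=0,\qquad\frac1{N\varrho_N}\sum_tY_t\psi(x_t)=\frac{\mu_N}{\varrho_N}\int_0^1Y+O_P(N^{-1/2}).$$
It follows that $|\mu_N|\le O_P(1)\,N^{-1}\sum_t|\psi(x_t-v_t)-\psi(x_t)|$.

If $b$ is finite, this gives $|b_N|\le O_P(1)\max|v_t|$. If $b$ is infinite, the last average is $o_P(1)$ on the event $\{\max|v_t|\le|b_N|/2\}$, because $\psi$ has limits at $\pm\infty$. That event then has vanishing probability, and the same inequality holds. Since $\max|v_t|\le O_P(\varrho_NN^{-1/2})|\tilde U_N|$, we obtain
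$$\tfrac12\min(N^{1/2}|b_N|,\delta_N^{-1})\le N^{1/2}|b_N|/\varrho_N\le O_P(1)|\tilde U_N| .$$
The left side tends to infinity.\qed

\medskip
In particular $U_n\overset d\to U$, where $U$ is $N(0,\tau^2\Gamma(S)^{-1})$ given $S$. The next term of the expansion involves the functionals
$$k_1=-\frac1s\sum_{j=1}^2\big\{\langle q_2(J)Jf_j,f_j\rangle+\langle q_j(J)Jf_j,f_2\rangle\big\},\qquad k_2=-\frac1s\langle q_2(J)Jf_2,f_2\rangle .$$
They are continuous on $L^2\setminus\{0\}$ and invariant under $y\mapsto xy$ for $x\ne0$. They are bounded, by \eqref{sfacts}. Evaluating them at $y=S$, define
$$B(\omega)=\omega\,\E\big[e^{-\omega^2s^2/2}(k_1s^2-\omega^2k_2s^4)\big],\qquad\omega>0 .$$

\begin{lemma}\label{L2}
If $\alpha<2$, then $B(\omega)<0$ for all sufficiently large $\omega$.
\end{lemma}

\noindent\textbf{Proof.} We have $\omega B(\omega)=\E\Psi(S/\omega)$ with $\Psi=e^{-s^2/2}(k_1s^2-k_2s^4)$ and $\Psi(0)=0$, and \eqref{onejump} applies. For $y\equiv1$ we find $f_1=1$, $f_2=\sqrt3(2r-1)$, $d=1/2$ and $s=\sqrt{12}$. The two inner products with $j=1$ are $-\sqrt3/6$ and $\sqrt3/6$. Also $\langle q_2(J)Jf_2,f_2\rangle=-s\|Jf_2\|^2=-s/10$. By rescaling, at $y=x1_{(1-u,1]}$,
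$$k_1=u^2/5,\qquad k_2=u^2/10,\qquad s=\sqrt{12}\,|x|^{-1}u^{-3/2}.$$
After a change of variable from $x$ to $s$, the limit in \eqref{onejump} is a positive multiple of
$$\int_0^\infty e^{-s^2/2}(2s^2-s^4)s^{\alpha-1}ds=-\alpha\int_0^\infty e^{-s^2/2}s^{\alpha+1}ds ,$$
which is negative.\qed

\medskip
Under A3, put $\beta=\E\{\epsilon_1\psi(\epsilon_1)\}/\sigma$. This is positive, because $\psi$ is nondecreasing and $\psi(\epsilon_1)$ is centred and nondegenerate.

\begin{lemma}\label{L3}
Assume A3. Let the array be admissible with limit $S$, and let $N^{1/2}b_N\to0$. Suppose that $\E x_1\eta_1\to\beta$ and that, for some $p\in(1,\alpha)$ and all integers $1\le k\le\log^2N$,
\begin{align}\label{D}
N|\E z_1|+N\E\min(|z_1|^p,z_1^2)\le C,\qquad NP(|z_1|>1/k)\ge k^\alpha/C .
\end{align}
Let $s$ and $w$ be computed from $(Y,J_NY)$. Then, for $\lambda>0$,
$$\delta_N^{-1}\Big\{\E e^{i\lambda\tilde V_N}-\E\exp\Big(-\tfrac12\lambda^2\tau_N^2s^2-i\lambda\kappa_N\int_0^1w\Big)\Big\}\to i\beta B(\lambda\tau),$$
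and the left side is uniformly bounded for $\lambda$ in compact subsets of $(0,\infty)$.
\end{lemma}

\noindent\textbf{Proof.} Since $\alpha>1$, errors of order $N^{-1/2}\log^CN$ are $o(\delta_N)$. Let $R=1+\max_t|Y_t|$. Splitting $z_t$ at $|z_t|=1$ and using the inequalities of Doob and Rosenthal, we get $\E R^p\le C$ from \eqref{D}.

\smallskip\noindent\emph{Step 1: the tail of $s$.} Let $Q(X;l)$ be the largest probability that $X$ lies in an interval of length $l$. For independent summands, the Kolmogorov--Rogozin inequality (Rogozin 1961) states that
$$Q\Big(\sum_jX_j;l\Big)\le C\Big\{\sum_j(1-Q(X_j;l))\Big\}^{-1/2}.$$
Fix $|d|\le1$ and a large integer $k\le\log^2N$. An interval of length $1/(2k)$ either lies in $[-1/k,1/k]$ or misses $(-1/(2k),1/(2k))$. The latter interval contains $z_1$ with probability tending to one. So \eqref{D} gives $Q(z_1;1/(2k))\le1-k^\alpha/(CN)$.

Take $k$ consecutive blocks of $[N/k]$ indices. Consider the integral of $(J_N-d)Y^0$ over a block ending at $T$. For $j$ in the block, the coefficient of $z_j$ is $u(u-1/N-2d)/2$, where $u=(T-j)/N$. At least half of these coefficients have modulus at least $1/(128k^2)$. Given the earlier blocks, the integral therefore has modulus at most $1/(512k^3)$ with probability at most $Ck^{(1-\alpha)/2}\le1/4$. Hence
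$$P\big(\|(J_N-d)Y^0\|\le1/(512k^3)\big)\le4^{-k}.$$
We have $P(\|Y^0\|>2^k)\le C2^{-k}$. Take a union bound over a grid of $Ck^32^k$ values of $d$, and use \eqref{DN} and the fact that $D_N$ commutes with $J_N$. This gives
\begin{align}\label{stail}
P(s>Ck^3)\le Ck^32^{-k},\qquad k\le\log^2N .
\end{align}

\smallskip\noindent\emph{Step 2: self-normalized sums.} Let $v_t$ be predictable vectors of fixed dimension, let $\eta_t'$ be bounded martingale differences, and put $\Sigma=N^{-1}\sum v_tv_t^T$. Theorem 1 of Abbasi-Yadkori, P\'al, and Szepesv\'ari (2011) states that, with probability at least $1-e^{-u}$,
$$\Big|(I+\Sigma)^{-1/2}N^{-1/2}\sum v_t\eta_t'\Big|^2\le C\{u+\log\det(I+\Sigma)\}.$$
If $|v_t|\le CR^2$, there is thus a variable $\Xi$ with $P(\Xi^2>Cu)\le Ce^{-u}$ such that
\begin{align}\label{SN}
\Big|N^{-1/2}\sum_ta^Tv_t\,\eta_t'\Big|\le\Xi\,(|a|+\|a^Tv\|)\qquad\text{for all vectors }a .
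\end{align}
We choose one $\Xi$ for three cases: the entries of $Z_t$ with $\eta_t$, and the entries of $Z_t^TZ_t$ with $\eta_t^2-1$ or with $\psi'(x_t)-\gamma_N$.

Put $H=1+\min(s,N)+\Xi$. By \eqref{stail}, every moment of $H$ is bounded, so $\E(RH^j)=O(1)$ for each $j$. Moreover $P(H>\log^7N)$ decays faster than any power of $N$. When $s>N$ we redefine $w$ and its derivatives to be zero. All quantities below then have $L^p$ norms bounded by a power of $N$, so events with such small probabilities may be ignored.

\smallskip\noindent\emph{Step 3: linearization.} Let $u_0=\Gamma^{-1}\{\tau_NM(Z)-\kappa_N\int Z\}^T$, where $\Gamma$ is the Gram matrix of $Z$. By \eqref{sfacts} and \eqref{SN}, $\|Zu_0\|\le CH^2$. Take $v$ with $\|Zv\|=1$, so that $|v|\le Cs$ and $\max|Z_tv|\le CsR$. Let $u=u_0+\varepsilon v$ with $0<\varepsilon\le1$. The derivative of $A_N$ at $u$ in the direction $v$ is
$$\gamma_N\varepsilon+\frac1N\sum_t(Z_tv)(Z_tu)\{\psi'(x_t)-\gamma_N\}+O\big(N^{-1/2}sR\|Zu\|^2\big).$$
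By \eqref{SN}, this equals $\gamma_N\varepsilon+O(N^{-1/2}RH^5)$, uniformly in $v$. Convexity then gives $\min(1,|\tilde U_N-u_0|)\le CN^{-1/2}RH^6$. At a cost of $O(N^{-1/2})$ in the characteristic function, we may therefore replace $\tilde V_N$ by the second coordinate of $u_0$, which is $\tau_NM(w)-\kappa_N\int w$.

\smallskip\noindent\emph{Step 4: interpolation.} We use a variant of the characteristic function method of Tikhomirov (1980). With $\omega=\lambda\tau_N$ and $0\le\vartheta\le1$, let
$$\F_\vartheta=\exp\Big\{i\vartheta\omega M(w)-\tfrac12(1-\vartheta^2)\omega^2\|w\|^2-i\lambda\kappa_N\int w\Big\}.$$
It remains to evaluate $\E\F_1-\E\F_0$. Note that $|\F_\vartheta|\le1$ and $\partial_\vartheta\F_\vartheta=\{i\omega M(w)+\vartheta\omega^2\|w\|^2\}\F_\vartheta$.

Write $Y=Y^{(t)}+z_th^{(t)}$ with $h^{(t)}=D_N1_{(t/N,1]}$. Let $P_t(z)$ be the value of $w_t\F_\vartheta$ when $Y$ is replaced by $Y^{(t)}+zh^{(t)}$ and $\eta_t$ by $0$. The random function $P_t$ is independent of $x_t$, and
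$$P_t(z_t)=w_t\F_\vartheta\exp(-i\vartheta\omega N^{-1/2}w_t\eta_t).$$
Expanding the exponential gives
$$M(w)\F_\vartheta=N^{-1/2}\sum_t\eta_tP_t(z_t)+i\vartheta\omega\F_\vartheta\frac1N\sum_tw_t^2\eta_t^2+O\big(N^{-1/2}\|w\|^2\max_t|w_t|\big).$$
Here $|w_t|\le Cs^2|Z_t|$. By \eqref{SN}, $N^{-1}\sum w_t^2\eta_t^2=\|w\|^2+O(N^{-1/2}RH^5)$. The terms in $\|w\|^2$ cancel in $\partial_\vartheta\F_\vartheta$, leaving
\begin{align}\label{ode}
\partial_\vartheta\E\F_\vartheta=i\omega N^{-1/2}\sum_t\E\{\eta_tP_t(z_t)\}+O(N^{-1/2}).
\end{align}

Steps 1 and 2 hold, uniformly in $t$, when $x_t$ and $\eta_t$ are replaced by $0$. In \eqref{SN} we now take the four functions $Y^{(t)},J_NY^{(t)},h^{(t)},J_Nh^{(t)}$. Call the resulting bounds $R_t$ and $H_t$; they are independent of $x_t$. By \eqref{analytic} and \eqref{SN}, the functions $w_t/R_t$, $M(w)$, $\langle w,w\rangle$ and $\int w$ are analytic in $z$ and $O(H_t^3)$ on a disc $|z|\le1/(CH_t)$. For real $z$ in the disc of half this radius, Cauchy's estimates give
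\begin{align}\label{Pder}
|P_t(z)|+|P_t'(z)|+|P_t''(z)|\le CR_tH_t^C .
\end{align}
Also $|P_t(z_t)|\le CH^2R_t$, since $Z_t$ does not involve $x_t$. We use Taylor's formula if $z_t$ lies in the smaller disc and the triangle inequality otherwise. On $\{H,H_t\le\log^7N\}$ this yields
$$|P_t(z_t)-P_t(0)-z_tP_t'(0)|\le R_t\min(|z_t|,z_t^2)\log^CN .$$
By \eqref{D}, the right side has mean $O(N^{-1}\log^CN)$. Since $\E\eta_t=0$, \eqref{ode} becomes
\begin{align}\label{ode2}
\partial_\vartheta\E\F_\vartheta=i\omega\,\delta_N\,\E(x_1\eta_1)\,\frac1N\sum_t\E P_t'(0)+o(\delta_N),
\end{align}
uniformly in $\vartheta$ and locally uniformly in $\lambda$.

\smallskip\noindent\emph{Step 5: the limit.} With a dot for the derivative at $z=0$,
$$P_t'(0)=\Big[\dot w_t+w_t\Big\{i\vartheta\omega M(\dot w)-(1-\vartheta^2)\omega^2\langle w,\dot w\rangle-i\lambda\kappa_N\int\dot w\Big\}\Big]\F_\vartheta .$$
These variables are uniformly integrable, by \eqref{Pder}. Let $t/N\to r\in(0,1)$; the process $S$ is almost surely continuous at $r$. By the joint convergence in the proof of Lemma \ref{L1}, we may pass to the limit in $\E P_t'(0)$. In the limit $Y^{(t)}$ becomes $S$, $h^{(t)}$ becomes $h=1_{(r,1]}$, $\omega$ becomes $\lambda\tau$, $\kappa_N$ becomes $0$, and $M$ becomes the Wiener integral with respect to $W$. Gaussian integration by parts, conditionally on $S$, gives
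\begin{align}\label{lim}
\E P_t'(0)\to\E\big[e^{-\omega^2s^2/2}\{\dot w(r)-\omega^2w(r)\langle w,\dot w\rangle\}\big].
\end{align}
Differentiating $w=Z\Gamma^{-1}(0,1)^T$ in the direction $(h,Jh)$ gives
$$\dot w=s\,q_2(J)h-s\sum_{j=1}^2f_j\big\{\langle q_2(J)h,f_j\rangle+\langle q_j(J)h,f_2\rangle\big\}.$$
The first term vanishes at $r$, as its discrete counterpart does at $t$. Also $\langle w,\dot w\rangle=-s^2\langle q_2(J)h,f_2\rangle$. Since $\int_0^1f(r)1_{(r,1]}\,dr=Jf$, the integral of the limit in \eqref{lim} over $r$ is $B(\omega)/\omega$. Integrating \eqref{ode2} over $\vartheta$ completes the proof.\qed

\section{Bootstrap Procedure and Its Range of Validity}
For a centring value $c$, which may depend on the data, the procedure is as follows.
\begin{enumerate}[(i)]
\item Compute the residuals $e_t=X_t-\hat\phi_1X_{t-1}-\hat\phi_2X_{t-2}$.
\item Draw $e_1^*,\dots,e_m^*$ with replacement from $e_1-c,\dots,e_n-c$.
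\item Generate $X_t^*=\hat\phi_1X_{t-1}^*+\hat\phi_2X_{t-2}^*+e_t^*$ from zero starting values, and compute its M-estimate.
\end{enumerate}
Let $U_m^*$ be the analogue of \eqref{root}, with $m$ in place of $n$ and centred at $(\hat\phi_1,\hat\phi_2)$. Let $V_n$ and $V_m^*$ be the second coordinates of $U_n$ and $U_m^*$. The bootstrap error is
$$\Err_n(c)=\sup_{u\in\mathbb R^2}|P^*(U_m^*\le u)-P(U_n\le u)| .$$
We call the centring $c_n$ \emph{valid} if $\Err_n(c_n)\to0$ in probability. Since $U$ has a density, this means that $U_m^*\overset d\to U$ in probability. Sohrabi and Zarepour (2016) take $c_n=\bar e$, the mean of the residuals. They begin their sums at $t=3$, which makes no difference to Lemma \ref{L1} or to this section.

Lemma \ref{L1} gives $\max_t|e_t-\epsilon_t|=O_P(n^{-1/2})$. Let $\hat\mu$ solve $\sum_t\psi(e_t-\hat\mu)=0$. For fixed $u$, the variable $n^{-1/2}\sum\psi(e_t-un^{-1/2})$ is $-\gamma u$ plus a tight term free of $u$ plus $o_P(1)$. By monotonicity, $\hat\mu=O_P(n^{-1/2})$. Given the data, the bootstrap is an array as in Section 2, with $N=m$, with $\xi_t$ drawn from the values $e_j-\hat\mu$, and with $b_N=c-\hat\mu$.

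\begin{lemma}\label{L4}
Let $m/n\to\ell\in[0,1]$ and $\varepsilon>0$. There are events $\Omega_n$ with $\liminf P(\Omega_n)\ge1-\varepsilon$ on which $n^{1/2}\hat\mu$ is bounded, and which have the following property. Along any subsequence, take samples from $\Omega_n$ and numbers $c_n$ such that $m^{1/2}(c_n-\hat\mu)\to\kappa\in[-\infty,\infty]$.
\begin{enumerate}[(i)]
\item If $\ell=0$ and $\kappa=0$, then $\Err_n(c_n)\to0$.
\item If $|\kappa|=\infty$, then $P^*(|U_m^*|\le K)\to0$ for every $K$.
\item If $\ell=0$ and $\kappa\ne0$, or if $\ell>0$ and $\alpha<2$, then $\liminf\Err_n(c_n)>0$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} At a small cost in probability, we may require on $\Omega_n$ that finitely many $O_P(1)$ variables be bounded and that finitely many $o_P(1)$ variables tend to zero uniformly. We do this for $U_n$, $n^{1/2}\hat\mu$, $n^{1/2}\max|e_t-\epsilon_t|$, and the Kolmogorov distance from $F$ to the empirical law of the $\epsilon_t$. Conditions (a) and (b) then hold, with
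\begin{align}\label{theta}
|\theta|\le(m/n)\,\delta_n|U_n| .
\end{align}
To check (c) we may resample the $\epsilon_t$ themselves, since this changes the normalized sum by $O(\delta_m)$. That sum then has characteristic function $(1-\Lambda_n/m)^m$, where
$$\Lambda_n(u)=\frac mn\sum_{t\le n}(1-e^{iu\epsilon_t/a_m}).$$
The mean of $\Lambda_n$ converges locally uniformly to the L\'evy exponent $\Lambda$ of $S$, and $\operatorname{Re}\Lambda(u)$ is a positive multiple of $|u|^\alpha$. The variance of $\Lambda_n(u)$ is at most $2(m/n)\operatorname{Re}\E\Lambda_n(u)$.

If $\ell=0$, we may therefore require that $\Lambda_n\to\Lambda$ locally in $L^1$. Then (c) holds with $L=S$.

If $\ell>0$, we require that $a_m^{-1}\sum_{t\le n}\epsilon_t$ and $a_m^{-2}\sum_{t\le n}\epsilon_t^2$ be bounded. By Chebyshev's inequality, we may also require that $\operatorname{Re}\Lambda_n(2^k)\ge\frac12\operatorname{Re}\Lambda(2^k)$ for $k_0\le k\le k_n$, where $k_0$ is large and $k_n\to\infty$ slowly. The bootstrap sums then have bounded second moments, and the exponent of every limit point has unbounded real part. So (c) holds along further subsequences, with $\E\|L\|^2<\infty$.

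Parts (i) and (ii) now follow from Lemma \ref{L1}, and so does (iii) for infinite $\kappa$. For finite $\kappa$ we must show that the limit in Lemma \ref{L1}(i) differs from the law of $U$.

Suppose $\ell=0$ and $\kappa\ne0$. Given $S$, the limit is the law of $U$ shifted by a nonzero vector. Shifting a centred normal law strictly decreases the mean of $e^{-|u|^2}$, so the two laws differ.

Suppose $\ell>0$ and $\alpha<2$. By \eqref{sfacts}, the characteristic function of the second coordinate of the limit has modulus at most
$$\E e^{-\lambda^2\tau^2s(L)^2/2}\le2\E\|L\|^2/(\lambda\tau)^2 .$$
For $U$ this characteristic function is $\E e^{-\tau^2s(S/\lambda)^2/2}$, which has exact order $\lambda^{-\alpha}$ by \eqref{onejump}. Again the laws differ.\qed

\begin{theorem}\label{T1}
Assume A1 and A2, and let $m\to\infty$ with $m\le n$.
\begin{enumerate}[(i)]
\item If $\alpha<2$, a sequence of statistics $c_n$ is valid if and only if $m/n\to0$ and $m^{1/2}c_n\to0$ in probability.
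\item For $0<\alpha\le2$, the centring $\bar e$ is valid if and only if $ma_n^2/n^2\to0$. If $ma_n^2/n^2\to\infty$, it gives $P^*(|U_m^*|\le K)\to0$ in probability for every $K$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} By passing to subsequences we may assume that $m/n\to\ell$. If $\ell=0$, then $m^{1/2}\hat\mu\to0$ on $\Omega_n$.

(i) For sufficiency, add to $\Omega_n$ the requirement $m^{1/2}c_n\to0$ and apply Lemma \ref{L4}(i). For necessity, add instead the requirement $\Err_n(c_n)\to0$. Lemma \ref{L4}(iii) then forces $\ell=0$, and it forces $m^{1/2}c_n\to0$ for every choice of samples from $\Omega_n$. Finally, $\varepsilon$ is arbitrary.

(ii) We have $n\bar e/a_n=a_n^{-1}\sum\epsilon_t+O_P(\delta_n)\overset d\to S(1)$, and $S(1)$ has no atoms. Thus $m^{1/2}\bar e$ has exact order $m^{1/2}a_n/n=(m/n)^{1/2}/\delta_n$ in probability. Along a subsequence on which this quantity is bounded we have $\ell=0$, and the argument for (i) applies even if $\alpha=2$. Along a subsequence on which it diverges, Lemma \ref{L4}(ii) applies.\qed

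\medskip
If $\alpha<1$ or $F$ is Cauchy, then $ma_n^2/n^2\to\infty$ for every $m\to\infty$. For $\alpha<1$ the effect on confidence intervals is as follows.

\begin{corollary}
Assume A1 and A2 with $\alpha<1$ and $\psi$ odd. Let $c_n=\bar e$ and $m=o(n)$. Let $l^*$ and $u^*$ be quantiles, at any fixed levels in $(0,1)$, of the first coordinate of $U_m^*$. Then the coverage probability $P\{l^*\le n^{1/2}a_n(\hat\phi_1-\phi_1)\le u^*\}$ tends to zero.
\end{corollary}

\noindent\textbf{Proof.} Add to $\Omega_n$ the requirement $|\bar e|\ge a_n/(Cn)$. By regular variation, $b=\bar e-\hat\mu$ satisfies $|b|\to\infty$ and $m|b|/a_m\to\infty$. Hence $-a_mZ/(mb)\to(r,r^2/2)$ uniformly, in bootstrap probability. Since $\rho$ is Lipschitz and $\rho(x)\sim\psi(\infty)|x|$,
$$\frac{A_m(u/\delta_m)}{m|b|\psi(\infty)}\to\int_0^1|1-u_1r-u_2r^2/2|\,dr-1 .$$
The minimizers of the limit form a compact convex set. At any of them, the sign of $1-u_1r-u_2r^2/2$ is orthogonal to $r$ and to $r^2$. If $u_1=0$, this sign is that of $r(r_0-r)$ for some $r_0>0$, which contradicts the orthogonality. So $u_1$ has one strict sign on the whole set.

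By convexity, $\delta_mU_m^*$ approaches this set. Thus $l^*$ and $u^*$ diverge with the same sign, while $U_n$ is tight.\qed

\section{A Lower Bound for the Bootstrap Error}
Assume A3. Let $S_m=a_m^{-1}\sum_{j\le m}\epsilon_j1_{(j/m,1]}$. Let $S_m^*$ be the same process built from a sample of size $m$ drawn with replacement from $\epsilon_1,\dots,\epsilon_n$.

\begin{lemma}\label{L5}
Let $\Phi:L^2\to\mathbb R$ be bounded, with bounded first and second derivatives.
\begin{enumerate}[(i)]
\item $\E\Phi(S_m)=\E\Phi(S)+o(\delta_m)$.
\item If $m=o(n)$, then $(n/m)^{1/2}\{\E^*\Phi(S_m^*)-\E\Phi(S_m)\}\overset d\to N(0,\int\varphi^2d\nu)$, where
$$\varphi(z)=\int_0^1\E\{\Phi(S+z1_{(r,1]})-\Phi(S)\}\,dr .$$
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} Let $W_i$ be independent symmetric elements of $L^2$ with $P(\|W_i\|>x)\le(t_i/x)^\alpha$. Truncation at $(\sum t_i^\alpha)^{1/\alpha}$ shows that
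\begin{align}\label{type}
\E\Big\|\sum W_i\Big\|\le C\Big(\sum t_i^\alpha\Big)^{1/\alpha}.
\end{align}

(i) Replace the $\epsilon_j$ one at a time by copies of $S(1)$, whose tail is also $c_0x^{-\alpha}+O(x^{-2})$. By symmetry only the even part of $z\mapsto\Phi(y+z1_{(r,1]})$ matters, and its derivative is at most $C\min(1,|z|)$ in modulus. The total change is therefore at most
$$Cm\int_0^\infty a_m^{-1}\min(1,x/a_m)\min(1,x^{-2})\,dx=O(\delta_m^2\log m).$$
The resulting process has the law of $S([m\,\cdot]/m)$. It differs from $S$ by $m$ independent symmetric pieces, with norms distributed as $m^{-1/2-1/\alpha}\|S\|$. By \eqref{type}, this costs a further $O(m^{-1/2})$.

(ii) Let $T=\E^*\Phi(S_m^*)$, and let $n_i$ be the number of times that index $i$ is drawn. Replacing each repeated draw by a fresh variable with law $F$ turns $S_m^*$ into a copy of $S_m$. We have $\E\sum n_i(n_i-1)\le m^2/n$. By \eqref{type}, the two processes are at mean distance $O((m/n)^{1/\alpha})$. Thus $\E T-\E\Phi(S_m)=o((m/n)^{1/2})$.

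Let $\nabla_iT$ be $T$ minus its value when $\epsilon_i$ is set to $0$, and put $\pi_i=\min(1,|\epsilon_i|/a_m)$. Since $\E n_i=m/n$ and $\E n_in_j\le(m/n)^2$ for $i\ne j$,
$$|\nabla_iT|\le C(m/n)\pi_i,\qquad|\nabla_i\nabla_jT|\le C(m/n)^2\pi_i\pi_j .$$
Consider the Hoeffding decomposition of $T$, as in Efron and Stein (1981). The components involving both $i$ and $j$ are the same for $T$ and for $\nabla_i\nabla_jT$. As $\E\pi_i^2=O(1/m)$, the components of order at least two have total variance at most $\sum_{i<j}\E(\nabla_i\nabla_jT)^2=O((m/n)^2)$.

The linear part is the centred version of $(m/n)\sum_i\varphi_n(\epsilon_i/a_m)$, where
$$\varphi_n(z)=(n/m)\,\E(\nabla_1T\mid\epsilon_1=a_mz).$$
These functions are uniformly Lipschitz and bounded by $C\min(1,|z|)$. We have $P(n_1=1)\sim m/n$ and $P(n_1\ge2)=o(m/n)$. Given $n_1=1$, the position of that draw is uniform and the rest of the path converges in law to $S$. Hence $\varphi_n\to\varphi$. By A3, the linear part has variance $(m/n)\{\int\varphi^2d\nu+o(1)\}$. Its summands are $O(m/n)$, so Lindeberg's theorem applies.\qed

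\medskip
By a \emph{test function} we mean $g(v)=\int e^{i\lambda v}\chi(\lambda)\,d\lambda$, where $\chi$ is real and smooth with compact support in $(0,\infty)$. Such a function has an integrable derivative, so
\begin{align}\label{test}
|\E^*g(V_m^*)-\E g(V_n)|\le C_g\,\Err_n(c).
\end{align}

\begin{theorem}\label{T2}
Assume A1--A3, let $m\to\infty$ with $m\le n$, and put
$$\Delta_n(c)=m^{1/2-1/\alpha}+(m/n)^{1/2}+\min(1,mc^2).$$
For every $\varepsilon>0$ there is a constant $K$ such that, for all large $n$, on an event of probability at least $1-\varepsilon$,
$$\Err_n(c)\ge\Delta_n(c)/K\qquad\text{for all }c\in\mathbb R .$$
Conversely, if $c_n$ is valid, then $\E^*g(V_m^*)-\E g(V_n)=O_P(\Delta_n(c_n))$ for every test function $g$.
\end{theorem}

\noindent\textbf{Proof.} By passing to subsequences we may assume that $m/n\to\ell$. For the lower bound, it suffices to find events $\Omega_n$ of probability arbitrarily close to one such that $\liminf\Err_n(c_n)/\Delta_n(c_n)>0$ for every choice of samples from $\Omega_n$ and of numbers $c_n$. Since $\Delta_n\le3$, Lemma \ref{L4}(iii) leaves only the case $\ell=0$ and $m^{1/2}c_n\to0$. By Theorem \ref{T1}, this is also the only case needed for the converse.

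\smallskip\noindent\emph{Step 1: the hypotheses of Lemma \ref{L3}.} They hold for the original sample, by A3. For the bootstrap, fix $p\in(1,\alpha)$. The variables
$$\frac m{na_m}\sum_{t\le n}\epsilon_t\qquad\text{and}\qquad\frac mn\sum_{t\le n}\min(|\epsilon_t/a_m|^p,|\epsilon_t/a_m|^2)$$
are $O_P(1)$. The number of $t\le n$ with $|\epsilon_t|>2a_m/k$ has mean of order $(n/m)k^\alpha$. It falls below half its mean with probability at most $C(m/n)k^{-\alpha}$, and these bounds sum to $o(1)$ over $k\le\log^2m$. The law of large numbers applies to $|\epsilon_t|$, $\epsilon_t$ and $\epsilon_t\psi(\epsilon_t)$. The central limit theorem applies to $\psi^2(\epsilon_t)$ and $\psi'(\epsilon_t)$.

We shrink $\Omega_n$ accordingly, in a way that does not depend on $c_n$. On $\Omega_n$,
\begin{align}\label{close}
\max_t|e_t-c_n-\epsilon_t|=o(m^{-1/2}).
\end{align}
So the bootstrap array satisfies the hypotheses of Lemma \ref{L3}, with
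$$\tau_m=\tau+o(m^{-1/2}),\qquad\kappa_m=m^{1/2}(c_n-\hat\mu)(1+o(1))\to0,\qquad\kappa_m^2=mc_n^2+o(\Delta_n),$$
where $\Delta_n=\Delta_n(c_n)$.

\smallskip\noindent\emph{Step 2: the expansion.} For a test function $g$ and $j=0,1,2$, define
$$\Phi_j(y)=\int\chi(\lambda)\Big(\lambda\int_0^1w\Big)^je^{-\lambda^2\tau^2s^2/2}\,d\lambda,$$
with value $0$ when $s=\infty$. By \eqref{analytic}, the derivatives of $w$ are bounded by powers of $s$, which the exponential factor absorbs. So each $\Phi_j$ satisfies the hypotheses of Lemma \ref{L5}. For the same reason it is Lipschitz along the segment joining the pairs $(Y,J_mY)$ and $(Y,JY)$.

Integrate Lemma \ref{L3} against $\chi$, replace $\tau_m$ by $\tau$, and expand to second order in $\kappa_m$. We then make three further replacements, each at a cost of $o(\delta_m)$. We replace $J_m$ by $J$, using $\|J_mY-JY\|\le\|Y\|/m$. We replace $Y$ by $Y^0$, using \eqref{DN} and \eqref{theta}. We replace $Y^0$ by $S_m^*$, using \eqref{close}. The result is
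$$\E^*g(V_m^*)=\E^*\big(\Phi_0-i\kappa_m\Phi_1-\tfrac12\kappa_m^2\Phi_2\big)(S_m^*)+i\,\mathsf b_\chi\delta_m+o(\delta_m+\kappa_m^2),$$
where $\mathsf b_\chi=\beta\int\chi(\lambda)B(\lambda\tau)\,d\lambda$. The same computation for the original sample, with Lemma \ref{L5}(i), gives
\begin{align}\label{true}
\E g(V_n)=\E\Phi_0(S)+O(\delta_n),
\end{align}
and $\delta_n=o(\delta_m)$.

Shrink $\Omega_n$ so that the normalized differences in Lemma \ref{L5}(ii) are bounded for $\Phi_0,\Phi_1,\Phi_2$. Since $\Phi_1$ is odd and $S$ is symmetric, $\E\Phi_1(S)=0$. We obtain
\begin{align}\label{exp}
\E^*g(V_m^*)-\E g(V_n)=i\,\mathsf b_\chi\delta_m+(m/n)^{1/2}G_{n,\chi}-\mathsf a_\chi\,mc_n^2+o(\Delta_n).
\end{align}
Here $\mathsf a_\chi=\frac12\E\Phi_2(S)$, and $G_{n,\chi}$ is the normalized difference for $\Phi_0$. The three coefficients are real and do not depend on $c_n$. This proves the converse statement.

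\smallskip\noindent\emph{Step 3: the three terms cannot cancel.} Evaluating $s$ and $w$ at $S$, put
$$I_1(\lambda)=\lambda^2\,\E\Big[\Big(\int w\Big)^2e^{-\lambda^2\tau^2s^2/2}\Big],\qquad I_2(\lambda)=1-\E e^{-\lambda^2\tau^2s^2/2}.$$
At $y(r)=r$ we have $d=3/8$ and $\int(J-d)y=-1/48$, so $\int w\ne0$ near this $y$. The support of the symmetric stable process $S$ contains all step functions, and hence all of $L^2$. Therefore $I_1(\lambda)>0$ for all $\lambda>0$. By Lemma \ref{L2}, a nonzero $\chi_1\ge0$ supported far enough to the right has $\mathsf b_{\chi_1}\ne0$ and $\mathsf a_{\chi_1}=\frac12\int\chi_1I_1>0$.

As $\lambda\to\infty$, bounded convergence gives $I_1\to0$ and $I_2\to1$. These two continuous functions are thus linearly independent, and we can choose $\chi_2$ with $\int\chi_2I_1=0$ and $\int\chi_2I_2\ne0$. Then $\mathsf a_{\chi_2}=0$. Since $s(S+z1_{(r,1]})\to0$ as $|z|\to\infty$, the function $\varphi$ of Lemma \ref{L5} for this $\Phi_0$ tends to $\int\chi_2I_2\ne0$. So $G_{n,\chi_2}$ has a nondegenerate normal limit, and we may require that it be bounded away from zero on $\Omega_n$.

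Now combine \eqref{test} and \eqref{exp}. The imaginary part for $\chi_1$ gives $\delta_m\le C\Err_n+o(\Delta_n)$. The real part for $\chi_2$ gives $(m/n)^{1/2}\le C\Err_n+o(\Delta_n)$. The real part for $\chi_1$ then gives $mc_n^2\le C\Err_n+o(\Delta_n)$. Adding the three inequalities yields $\Delta_n\le C\Err_n(c_n)$ for large $n$.\qed

\begin{corollary}
Assume A1--A3, and let $m\to\infty$ with $m\le n$.
\begin{enumerate}[(i)]
\item For all statistics $c_n$, we have $n^{-(2-\alpha)/4}/\Err_n(c_n)=O_P(1)$.
\item For mean centring, we have $n^{-r(\alpha)}/\Err_n(\bar e)=O_P(1)$, where
$$r(\alpha)=\frac{2(\alpha-1)(2-\alpha)}{\alpha(\alpha+2)}\le5-2\sqrt6 .$$
\end{enumerate}
For test functions, the first rate is attained with $c_n=0$ and $m\sim n^{\alpha/2}$, and the second with $m\sim n^{4(\alpha-1)/(\alpha+2)}$.
\end{corollary}

\noindent\textbf{Proof.} The terms $m^{1/2-1/\alpha}$ and $(m/n)^{1/2}$ balance at $m=n^{\alpha/2}$, which gives (i). The variable $m\bar e^2$ has exact order $mn^{2/\alpha-2}$ in probability. This balances $m^{1/2-1/\alpha}$ at $m=n^{4(\alpha-1)/(\alpha+2)}$, where both equal $n^{-r(\alpha)}$ and $(m/n)^{1/2}$ is of smaller order.

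Finally, $r=r(\alpha)\in(0,1)$ satisfies $(r+2)\alpha^2+(2r-6)\alpha+4=0$. The discriminant of this quadratic in $\alpha$ is nonnegative. Hence $r^2-10r+1\ge0$, and so $r\le5-2\sqrt6$.\qed

\medskip
By \eqref{true}, the limit law itself has error $O(n^{-(2-\alpha)/(2\alpha)})$ on test functions. On the pair of test functions used in Step 3, the bootstrap is therefore worse than the limit law by a power of $n$, for every valid choice of resample size and centring.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Abbasi-Yadkori, Y., P\'al, D. and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. \emph{Adv. Neural Inf. Process. Syst.} 24, 2312--2320.

Athreya, K. B. (1987). Bootstrap of the mean in the infinite variance case. \emph{Ann. Statist.} 15, 724--731.

Bickel, P. J., G\"otze, F. and van Zwet, W. R. (1997). Resampling fewer than $n$ observations: gains, losses, and remedies for losses. \emph{Statist. Sinica} 7, 1--31.

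Davis, R. A., Knight, K. and Liu, J. (1992). M-estimation for autoregressions with infinite variance. \emph{Stochastic Process. Appl.} 40, 145--180.

Davis, R. A. and Wu, W. (1997). Bootstrapping M-estimates in regression and autoregression with infinite variance. \emph{Statist. Sinica} 7, 1135--1154.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9, 586--596.

Hall, P. and Jing, B.-Y. (1998). Comparison of bootstrap and asymptotic approximations to the distribution of a heavy-tailed mean. \emph{Statist. Sinica} 8, 887--906.

Kallenberg, O. (2002). \emph{Foundations of Modern Probability}, 2nd ed. Springer.

Knight, K. (1989). Limit theory for autoregressive-parameter estimates in an infinite-variance random walk. \emph{Canad. J. Statist.} 17, 261--278.

Kurtz, T. G. and Protter, P. (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. \emph{Ann. Probab.} 19, 1035--1070.

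Lahiri, S. N. (1992). Bootstrapping M-estimators of a multiple linear regression parameter. \emph{Ann. Statist.} 20, 1548--1570.

Moreno, M. and Romo, J. (2012). Unit root bootstrap tests under infinite variance. \emph{J. Time Series Anal.} 33, 32--47.

Rogozin, B. A. (1961). An estimate for concentration functions. \emph{Theory Probab. Appl.} 6, 94--97.

Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

Shorack, G. R. (1982). Bootstrapping robust regression. \emph{Comm. Statist. Theory Methods} 11, 961--972.

Sohrabi, M. and Zarepour, M. (2015). Asymptotic theory for M-estimates in unstable AR($p$) processes with infinite variance innovations. arXiv:1506.05830.

Sohrabi, M. and Zarepour, M. (2016). A note on bootstrapping M-estimates from unstable AR(2) process with infinite variance innovations. arXiv:1603.02665.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.} 25, 790--809.

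Zarepour, M. and Knight, K. (1999). Bootstrapping point processes with some applications. \emph{Stochastic Process. Appl.} 84, 81--90.
\par\endgroup
\end{document}
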